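# Necessary and Sufficient Conditions on Noise-Free Input–Output Data for the Output Regulation of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one noise-free input–output record suffices to design a linear time-invariant regulator for every plant that could have produced it. The plants are strictly proper, observable, stabilizable and nonresonant, in continuous or discrete time. In discrete time, the plant generating the data is also assumed controllable. Only a bound $n$ on the order and the minimal polynomial of the exosystem are known. If some model of order less than $n$ explains the record, a common regulator exists if and only if the record determines the transfer matrix. Otherwise, one exists if and only if the record passes a Hautus-type test, which can hold without identification. For controllable discrete-time plants of known order with equal observability indices, we then find the length of the shortest randomized experiment that succeeds with probability one. For the stabilization of arbitrary minimal discrete-time plants of known order $n$, this length is $3n$, whatever the numbers of inputs and outputs. Finally, in continuous time, a common LQR-optimal regulator exists only when the record determines the transfer matrix.

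## I. Introduction

Adaptive dynamic programming computes optimal control laws from measured trajectories. Reference [1] did so for the linear quadratic regulator (LQR) problem by policy iteration, and reference [2] by value iteration (VI). Both methods use the state. Reference [3] replaced the state by filtered inputs and outputs, and reference [4] recast the resulting problem as a state-feedback problem for an auxiliary system.

The same program has been carried out for output regulation, with state feedback in [5] and with output measurements in [6], [7]. More recently, reference [8] combined a model-free filter with an internal model and obtained an output-based VI method for stabilizable plants subject to disturbances. Reference [9] removed redundant filter coordinates from the LQR regression, and references [10], [11] gave further regulator designs based on filtered data. Each of these methods imposes a rank condition on the data, and weakening that condition has been a recurring aim. However, the conditions are only sufficient. They do not show how far the weakening can go, or whether a regulator can be learned from data that fail to identify the plant.

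For state data, such questions were answered by the informativity theory of [12]: stabilization may need less than identification, while the LQR problem essentially does not. The algebraic regulator problem was treated in [13], and minimal experiments in [14]. For input–output data, [12] gave a sufficient condition based on reconstructing a state sequence, and [15] builds on the state-feedback criteria to study output feedback. References [16], [17] characterized quadratic stabilization of autoregressive models from noisy data. References [18], [19] characterized the data needed for identification.

To our knowledge, no necessary and sufficient condition on general input–output data is available for regulation, or even for stabilization, when only the order is bounded. The difficulty is that the plants explaining a record can have different orders and observability indices, so they do not form an affine set.

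We give such a condition for noise-free data and linear time-invariant controllers. The plants are strictly proper, observable, stabilizable and nonresonant, and in discrete time the true plant is controllable. The contributions are as follows.

1) If a model of order less than the bound $n$ explains the record, regulation is possible exactly when the record determines the transfer matrix (Theorem 1). Thus, overestimating the order by one makes identification necessary.

2) If the record forces the order to be $n$, regulation is possible exactly when a Hautus-type test holds. We characterize all common regulators and construct one (Theorem 2).

3) In discrete time, for a known order and a known bound on the observability indices, we give a randomized experiment whose length is independent of the number of inputs. For plants with equal observability indices, no shorter experiment always succeeds with probability one, even if it is adaptive (Theorem 3).

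4) In continuous time, an LQR-optimal regulator requires data that determine the transfer matrix, even when the order is known (Theorem 4). This is the weakest possible solvability condition for an output-based VI method that is guaranteed to return such a regulator.

Section II formulates the problem. Section III describes regulators and data by polynomial matrices. Section IV characterizes the informative records. Section V treats the shortest experiment, and Section VI the LQR problem. Examples and conclusions are in Sections VII and VIII.

**Notation.** The operator $\sigma$ is $d/dt$ in continuous time and the forward shift in discrete time. Accordingly, $\mathbb C_u$ is $\{\operatorname{Re}\lambda\ge0\}$ or $\{|\lambda|\ge1\}$. The ring of proper real rational functions without poles in $\mathbb C_u$ is $\mathcal S$, and $\alpha(s)=s+1/2$. The $i$th unit column is $\epsilon_i$. The span of a set of rows $V$ over the rational functions is $\langle V\rangle$. A polynomial matrix is *row reduced* if its matrix of leading row coefficients has full row rank. It is *left prime* if it has full row rank at every complex point.

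## II. Preliminaries and Problem Formulation

### A. Problem Formulation

Consider the system
$$
\sigma x=Ax+Bu+Ev,\qquad y=Cx+Fv,\qquad e=Hy,\qquad \sigma v=Sv, \tag{1}
$$
with input $u\in\mathbb R^m$ and measured output $y\in\mathbb R^p$. The regulated output is selected by $H=[I_{p_e}\ \ 0]$, where $1\le p_e\le\min\{m,p\}$. We write $w=\operatorname{col}(u,y)$ and $q=m+p$.

**Assumption 1.** The order of the plant is at most a known integer $n\ge1$, $(A,B)$ is stabilizable, and $(A,C)$ is observable.

**Assumption 2.** The minimal polynomial $\mu$ of $S$ is known. It has degree $d$, and all its roots lie in $\mathbb C_u$.

**Assumption 3.** The matrix $\begin{bmatrix}A-\lambda I&B\\ HC&0\end{bmatrix}$ has full row rank at every root $\lambda$ of $\mu$.

**Assumption 4.** In discrete time, the plant that generates the data is controllable.

The matrices $E,F$ and the dimension of $v$ are unknown. Hence the *exogenous signal* $f=\operatorname{col}(Ev,Fv)$ can be any solution of $\mu(\sigma)f=0$. The choice $\mu=1$ gives the stabilization problem.

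A triple $(A,B,C)$ satisfying Assumptions 1 and 3 is an *admissible plant*. A *controller* is a system
$$
\sigma x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy. \tag{2}
$$
It is a *regulator* for a plant if the closed-loop matrix has no eigenvalue in $\mathbb C_u$ and $e(t)\to0$ for all initial states and exogenous signals.

A *record* is a trajectory $w$ of the true plant, either on $[0,T]$ with piecewise continuous input or at $t=0,\dots,T-1$. A plant is *consistent* if it produces the record for some initial state and exogenous signal. The record is *informative* if one controller is a regulator for all admissible consistent plants.

**Problem 1.** Decide from the record, $n$ and $\mu$ whether the record is informative. If it is, construct a common regulator.

### B. Polynomial Models

A *model* is a $p\times q$ polynomial matrix $R=[-N\ \ D]$ whose rows $R_i$ have degrees $k_1\le\dots\le k_p$ and whose matrix of leading row coefficients is $[0\ \ D_h]$, with $D_h$ nonsingular. Its *order* is $\sum k_i$, its *lag* is $k_p$, and its transfer matrix is $D^{-1}N$. Two models have the same transfer matrix exactly when they have the same rational row space. Put
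$$
\Lambda=\operatorname{diag}(\alpha^{k_1},\dots,\alpha^{k_p}),\qquad 
\Gamma=\operatorname{blockdiag}\big(I_m,\ \mu\alpha^{-d}I_{p_e},\ I_{p-p_e}\big).
$$
We use three standard facts.

**(F1)** [20, Ch. 6] For an observable plant, take a left coprime factorization $C(sI-A)^{-1}=D^{-1}\Psi$ with $D$ row reduced. Then $R=[-\Psi B\ \ D]$ is a model, and every model arises in this way. The $k_i$ are the observability indices, $\det D=\det D_h\det(sI-A)$, and $[\Psi\ \ D]$ has a polynomial right inverse. The input–output trajectories of (1) are exactly the solutions of
$$
R(\sigma)w=[\Psi(\sigma)\ \ D(\sigma)]f. \tag{3}
$$
For each $\lambda$, the map $(x,u)\mapsto(u,Cx)$ is an isomorphism from $\ker[A-\lambda I\ \ B]$ onto $\ker R(\lambda)$.

**(F2)** [21] If $V$ is row reduced and $r=\sum a_iV_i$ with polynomials $a_i$, then $\deg a_i+\deg V_i\le\deg r$ for all $i$. If $V$ is left prime, every polynomial row in $\langle V\rangle$ is a polynomial combination of its rows. Every rational row space has a row reduced, left prime basis, called a *minimal basis*.

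**(F3)** [22] A matrix over $\mathcal S$ has a right inverse over $\mathcal S$ if and only if it has full row rank at every point of $\mathbb C_u\cup\{\infty\}$.

We identify plants with their models. By the last part of (F1), a plant is controllable exactly when $R$ is left prime. A plant of order at most $n$ is admissible exactly when
$$
\operatorname{rank}R(\lambda)\Gamma(\lambda)=p\qquad\text{for all }\lambda\in\mathbb C_u. \tag{4}
$$

**Remark 1.** The case $H=I$, $d\ge1$ covers the setting of [8], although $Cx$ is measured there in addition to $e$. Indeed, (4) then excludes rows of degree zero, so $\Psi$ alone has a polynomial right inverse. Every right-hand side of (3) therefore occurs with $F=0$, when the two signals coincide.

## III. Regulators and Data in Polynomial Form

### A. Closed-Loop Responses

Let $K(s)$ be the transfer matrix of (2). For a model $R$, the *response matrix* and the closed-loop characteristic polynomial are
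$$
\Phi=\begin{bmatrix}\Phi_u\\ \Phi_y\end{bmatrix}=\begin{bmatrix}K\\ I\end{bmatrix}(D-NK)^{-1},\qquad 
\chi=\det(sI-A_c)\frac{\det(D-NK)}{\det D_h}. \tag{5}
$$
The inverse exists because $\Lambda^{-1}(D-NK)\to D_h$ as $s\to\infty$. For another model $R'$, the same controller gives
$$
\Phi'=\Phi(R'\Phi)^{-1},\qquad \chi'=\chi\,\det(R'\Phi)\,\frac{\det D_h}{\det D_h'}. \tag{6}
$$

We call a rational $q\times p$ matrix $\Phi$, with columns $\Phi_i$, *regulating* for $R$ if
$$
R\Phi=I,\qquad \Gamma^{-1}\Phi\Lambda\in\mathcal S^{q\times p}. \tag{7}
$$
Since $\Lambda^{-1}R\to[0\ \ D_h]$, such a matrix satisfies
$$
\lim_{s\to\infty}\Phi_y\Lambda=D_h^{-1}. \tag{8}
$$
The next lemma is a form of the classical factorization approach [22]. As in system level synthesis [23], its advantage is that (7) constrains each column separately.

**Lemma 1.** Under Assumption 2, the following hold for any model $R$.

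(i) A stabilizing controller is a regulator if and only if $\Gamma^{-1}\Phi$ has no poles in $\mathbb C_u$, that is, if and only if its response matrix is regulating.

(ii) Every regulating $\Phi$ is the response matrix of a regulator, namely a minimal realization of $\Phi_u\Phi_y^{-1}$.

(iii) A regulator for $R$ is a regulator for $R'$ if $\det(R'\Phi)$ has no zeros in $\mathbb C_u$.

(iv) An admissible model has a regulator. Any such regulator serves all admissible models with the same transfer matrix.

*Proof:* Part (i). By (5), $R\Phi=I$ and $\Phi\Lambda$ is proper. The closed-loop transfer matrix from $f$ to $w$ is $\Phi[\Psi\ \ D]$. Since $[\Psi\ \ D]$ has a polynomial right inverse, $\Phi$ has no poles in $\mathbb C_u$. The error tends to zero for all $f$ exactly when the $e$-rows of this transfer matrix, or equivalently of $\Phi$, vanish at the roots of $\mu$ with their multiplicities.

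Part (ii). By (8), $K=\Phi_u\Phi_y^{-1}$ is proper, and $R\Phi=I$ shows that its response matrix is $\Phi$. Let $K=YX^{-1}$ be a right coprime polynomial factorization. Then $\Phi=\operatorname{col}(Y,X)(DX-NY)^{-1}$, and $\operatorname{col}(Y,X)$ has a polynomial left inverse. Hence $(DX-NY)^{-1}$ has no poles in $\mathbb C_u$. For a minimal realization of $K$, $\chi$ is a constant multiple of $\det(DX-NY)$. The loop is therefore stable, and (i) applies.

Part (iii) follows from (6) and (i).

Part (iv). By (4) and (F3), $\Lambda^{-1}R\Gamma$ has a right inverse $Z$ over $\mathcal S$. Then $\Gamma Z\Lambda^{-1}$ is regulating. If $\Phi$ is the response matrix of any regulator and $\langle R'\rangle=\langle R\rangle$, then $R'=(R'\Phi)R$. For admissible $R'$, this makes $R'\Phi$ nonsingular on $\mathbb C_u$, and (iii) applies. $\square$

### B. The Equations Satisfied by a Record

Let $\bar w=\mu(\sigma)w$. For $k\ge0$, let $\mathcal N_k$ be the real vector space of rows
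$$
r(s)=[0\ \ a]s^k+r_{k-1}s^{k-1}+\dots+r_0,\qquad a\in\mathbb R^{1\times p},
$$
such that $r(\sigma)\bar w=0$. In continuous time, this equation is imposed on $(0,T)$ in the sense of distributions. In discrete time, it is imposed for $0\le t\le T-d-k-1$.

Let $\mathcal V_k\subset\mathcal N_k$ consist of the rows with $a=0$, and let $\mathcal L_k$ be the space of all $a$ that occur in $\mathcal N_k$. In both time domains,
$$
r\in\mathcal N_k\quad\Longrightarrow\quad r\in\mathcal V_{k+1}\ \text{ and }\ sr\in\mathcal N_{k+1}. \tag{9}
$$
Thus all three families increase with $k$. Put $\rho_k=qk-\dim\mathcal V_k$.

**Remark 2.** These spaces are kernels of data matrices. In discrete time, $\mathcal V_k$ is the left kernel, and $\rho_k$ the rank, of the Hankel matrix with columns
$$
\operatorname{col}\big(\bar w(t),\dots,\bar w(t+k-1)\big),\qquad 0\le t\le T-d-k-1. \tag{10}
$$
Appending $\bar y(t+k)$ to each column gives $\mathcal N_k$.

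In continuous time, no differentiation is needed. Take a monic Hurwitz polynomial $\beta$ of degree $k$, and let $\zeta$ collect the signals $(s^j/\beta)w$, $j<k$, as in the filter of [8]. Let $\tilde\zeta,\tilde y$ be the residuals of $\zeta,y$ after orthogonal projection in $L^2[0,T]$ onto the solutions of $\beta(\sigma)\mu(\sigma)g=0$. Identify a row $r'$ of degree less than $k$ with its coefficient vector. Then $[0\ \ a]\beta+r'\in\mathcal N_k$ exactly when $a\tilde y+r'\tilde\zeta=0$. In particular, $\rho_k=\operatorname{rank}\int_0^T\tilde\zeta\tilde\zeta^{\mathsf T}dt$.

**Lemma 2.** A model is consistent if and only if $R_i\in\mathcal N_{k_i}$ for all $i$.

*Proof:* By (F1), the right-hand side of (3) ranges over all signals annihilated by $\mu(\sigma)$. The trajectories of the plant are therefore the solutions of $R(\sigma)\mu(\sigma)w=0$. This proves the claim in continuous time, and necessity in discrete time.

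For sufficiency in discrete time, extend the record one sample at a time, choosing $u$ arbitrarily. At each $t\ge T$, the rows with $k_i+d\le t$ impose affine conditions on $y(t)$. They can be met because $D_h$ is nonsingular. The extended sequence is a trajectory of the plant. $\square$

Define
$$
\nu_i=\min\{k:\dim\mathcal L_k\ge i\},\qquad n_0=\sum_{i=1}^p\nu_i,\qquad \ell=\nu_p+n-n_0. \tag{11}
$$
By Lemma 2, every consistent model has $k_i\ge\nu_i$. Lifting a basis adapted to $\mathcal L_0\subset\mathcal L_1\subset\cdots$ gives a consistent model $\hat R$ with row degrees $\nu_i$. Thus $n_0$ is the least order that explains the record, and every consistent model of order at most $n$ has lag at most $\ell$.

If a consistent model $R$ has row degrees $\nu_i$, comparison of leading coefficients gives
$$
\mathcal N_k=\mathcal V_k\oplus\operatorname{span}_{\mathbb R}\{s^{k-\nu_j}R_j:\nu_j\le k\}. \tag{12}
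$$
The model $\hat R$ can be computed from the record, but it need not be admissible. The proofs will use a second model.

**Lemma 3.** Under Assumptions 1–4, there is an admissible consistent model $\bar R$ such that, for all $k$, every row in $\mathcal N_k\cap\langle\bar R\rangle$ is a polynomial combination of the rows of $\bar R$.

*Proof:* Let $R$ be the true model. If it is left prime, take $\bar R=R$ and use (F2). This covers discrete time.

In continuous time, the polynomial rows in $\langle R\rangle$ that annihilate $\bar w$ form a free $\mathbb R[s]$-module of rank $p$. Let $\bar R=[-\bar N\ \ \bar D]$ be a row reduced basis. Then $R=U\bar R$ for a nonsingular polynomial matrix $U$. Since $\bar N=\bar DD^{-1}N$ and $D^{-1}N$ is strictly proper, $\bar R$ is a model. Its order is at most that of $R$. It inherits (4) from $R$, and it is consistent by Lemma 2. $\square$

## IV. Main Results

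### A. A Decoupling Condition on Common Regulators

We first perturb one row of a model in a direction that the record does not constrain. Unbounded perturbations of this kind were used for state data in [12].

**Lemma 4.** Let $R$ be consistent, let $r\in\mathcal V_{k_i}$, and put $R^\theta=R+\theta\epsilon_ir$ for $\theta\in\mathbb R$. Each $R^\theta$ is a consistent model with the same order and the same $D_h$. Moreover:

(i) If $R$ is admissible and $r\notin\langle R\rangle$, then $R^\theta$ is admissible for all but finitely many $\theta$. For $\theta\ne0$, its transfer matrix differs from that of $R$.

(ii) If a controller stabilizes $R^\theta$ for almost all $\theta$, then its response matrix for $R$ satisfies $r\Phi_i=0$, and the closed-loop polynomial is independent of $\theta$.

*Proof:* Consistency follows from Lemma 2.

Part (i). The matrix $\operatorname{col}(R,r)\Gamma$ has rank $p+1$ at all but finitely many points of $\mathbb C_u$. Wherever it does, (4) holds for every $\theta$. At each remaining point, some maximal minor of $R^\theta\Gamma$ is an affine function of $\theta$ that is nonzero at $\theta=0$. Each such point thus excludes at most one $\theta$. Finally, $R_i+\theta r\notin\langle R\rangle$ for $\theta\ne0$.

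Part (ii). By (6), the closed-loop polynomial is $\chi\cdot(1+\theta r\Phi_i)$. The function $r\Phi_i$ is strictly proper. If it is nonzero, then $\theta=-1/(r\Phi_i)(\lambda)$ sweeps out an interval as $\lambda$ ranges over large positive numbers. Every $\theta$ in that interval gives a closed-loop root in $\mathbb C_u$, a contradiction. $\square$

This leads to the *decoupling condition*
$$
\mathcal V_{k_i}\Phi_i=0,\qquad i=1,\dots,p. \tag{13}
$$
It says that the closed-loop response to an error in the $i$th plant equation obeys all the equations in $\mathcal V_{k_i}$.

**Lemma 5.** Let a regulator for a consistent model $R$ satisfy (13).

(i) The row degrees of $R$ are $\nu_1,\dots,\nu_p$.

(ii) If $n_0=n$, the controller is a regulator for every consistent model $R'$ of order at most $n$. It gives the same closed-loop polynomial and satisfies (13) for $R'$.

*Proof:* Part (i). Let $r\in\mathcal N_k$ have coefficient $[0\ \ a]$ at $s^k$. If $k_i>k$, then $r\in\mathcal V_{k_i}$ by (9). Hence (8) and (13) give
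$$
0=\lim_{s\to\infty}s^{k_i-k}r\Phi_i=aD_h^{-1}\epsilon_i.
$$
Thus $\dim\mathcal L_k\le\#\{i:k_i\le k\}$ for every $k$, so $\nu_i\ge k_i$. The reverse inequality holds for all consistent models.

Part (ii). Since $n_0=n$, the model $R'$ also has row degrees $\nu_i$. By (12),
$$
R_i'=\sum_{\nu_j\le\nu_i}c_{ij}s^{\nu_i-\nu_j}R_j+r^{(i)},\qquad r^{(i)}\in\mathcal V_{\nu_i}.
$$
If $\nu_j\ge\nu_i$, then $r^{(i)}\in\mathcal V_{\nu_j}$, so $r^{(i)}\Phi_j=0$. Group the indices according to the value of $\nu_i$. Then $R'\Phi$ is block lower triangular, with the same constant diagonal blocks as $(c_{ij})$.

Since $D_h'=(c_{ij})D_h$, we obtain $\det(R'\Phi)=\det D_h'/\det D_h$. By (6) and Lemma 1(iii), $\chi'=\chi$ and the controller is a regulator for $R'$. Finally, $(R'\Phi)^{-1}$ is block lower triangular. Hence $\Phi_i'$ is a combination of the $\Phi_j$ with $\nu_j\ge\nu_i$, and $\mathcal V_{\nu_i}\Phi_i'=0$. $\square$

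**Lemma 6.** Under Assumptions 1–4, any common regulator for the admissible consistent plants satisfies (13) for $\bar R$. In particular, if the record is informative, $\bar R$ has row degrees $\nu_i$.

*Proof:* Let $k_i$ be the row degrees of $\bar R$, and let $r\in\mathcal V_{k_i}$. If $r\notin\langle\bar R\rangle$, Lemma 4 gives $r\Phi_i=0$. Otherwise, Lemma 3 and (F2) express $r$ through rows $\bar R_j$ with $k_j<k_i$. Each of these annihilates $\Phi_i$. The last assertion is Lemma 5(i). $\square$

### B. Records Explained by a Model of Lower Order

Consider the rank condition
$$
\rho_\ell=m\ell+n_0. \tag{14}
$$
In discrete time without an exosystem, the number $\ell$ and an identification criterion of this form are due to [18]. Part (i) below adapts that criterion to our setting. Part (ii) shows that regulation needs it too.

**Theorem 1.** Under Assumptions 1–4, the following hold.

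(i) All admissible consistent plants have the same transfer matrix if and only if (14) holds. In that case the record is informative.

(ii) If $n_0<n$, the record is informative if and only if (14) holds. This applies whenever the true order is less than $n$.

*Proof:* By (9), $\mathcal V_\ell$ contains the $p\ell-n_0$ independent rows $s^j\hat R_i$ with $j+\nu_i<\ell$. Condition (14) says that they span $\mathcal V_\ell$. In that case (12) gives $\mathcal N_\ell\subset\langle\hat R\rangle$. Every consistent model of order at most $n$ has its rows in $\mathcal N_\ell$, so it has the transfer matrix of $\hat R$. By Lemma 1(iv), uniqueness of the transfer matrix implies informativity.

For both converses, we may therefore assume that the record is informative. By Lemma 6, $\bar R$ has row degrees $\nu_i$. If $\mathcal V_\ell\subset\langle\bar R\rangle$, then Lemma 3 and (F2) give $\dim\mathcal V_\ell=p\ell-n_0$, which is (14).

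Suppose instead that there is a row $r\in\mathcal V_\ell\setminus\langle\bar R\rangle$. Multiply the last row of $\bar R$ by $\alpha^{n-n_0}$. The result $R'$ is an admissible consistent model of order $n$, and its last row has degree $\ell$. Applied to this row and $r$, Lemma 4(i) gives admissible consistent plants with different transfer matrices. This completes (i).

Now let $n_0<n$. Then $\nu_p<\ell$, so $\bar R_p\in\mathcal V_\ell$. Both $r$ and $r+\bar R_p$ thus lie in $\mathcal V_\ell\setminus\langle R'\rangle$. Let $\Phi$ be the response matrix of a common regulator for $\bar R$. Its last response column for $R'$ is $\alpha^{n_0-n}\Phi_p$. Applying Lemma 4 to both rows gives
$$
r\Phi_p=0,\qquad (r+\bar R_p)\Phi_p=0.
$$
This contradicts $\bar R_p\Phi_p=1$ and proves (ii). $\square$

### C. Records That Determine the Order

Let $n_0=n$. For each value $k$ among the $\nu_i$, let $\hat R^{(k)}$ consist of the rows of $\hat R$ of degree $k$. Take a minimal basis of columns for the rational space $\{z:\mathcal V_k\Gamma z=0\}$. Divide each column by the power of $\alpha$ that has the same degree, and call the result $Z_k$.

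The matrix $Z_k$ has full column rank on $\mathbb C_u\cup\{\infty\}$, so it has a left inverse over $\mathcal S$. Hence every $z\in\mathcal S^q$ with $\mathcal V_k\Gamma z=0$ is a combination of its columns over $\mathcal S$. Define
$$
\Pi_k=\alpha^{-k}\hat R^{(k)}\Gamma Z_k. \tag{15}
$$

**Theorem 2.** Under Assumptions 1–4, let $n_0=n$.

(i) A controller is a regulator for all admissible consistent plants if and only if it is a regulator for $\hat R$ that satisfies (13). All these plants then have the same closed-loop polynomial.

(ii) The record is informative if and only if
$$
\Pi_k(\lambda)\ \text{has full row rank for all }\lambda\in\mathbb C_u\cup\{\infty\}\text{ and all }k\in\{\nu_1,\dots,\nu_p\}. \tag{16}
$$

(iii) Under (16), let $\Pi_k^+$ be a right inverse of $\Pi_k$ over $\mathcal S$. Form $W=\operatorname{col}(W_u,W_y)$ by placing the blocks $\Gamma Z_k\Pi_k^+$ side by side in order of increasing $k$. Then a minimal realization of $W_uW_y^{-1}$ is a common regulator.

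*Proof:* In (i), sufficiency is Lemma 5(ii). For necessity, Lemma 6 gives (13) for $\bar R$, and Lemma 5(ii) transfers regulation and (13) to $\hat R$.

Suppose that the record is informative, and let $\Phi$ be the response matrix for $\hat R$ given by (i). By (7) and (13), its columns with $\nu_i=k$ form a matrix $\alpha^{-k}\Gamma Z_kX_k$ with $X_k$ over $\mathcal S$. Now $\hat R\Phi=I$ gives $\Pi_kX_k=I$, which implies (16).

Conversely, assume (16). The right inverses exist by (F3). Let $G=\Lambda^{-1}\hat RW$, with $\Lambda$ formed from the $\nu_i$. This matrix has entries in $\mathcal S$ and identity diagonal blocks. It is block lower triangular, because $\hat R_j\in\mathcal V_k$ whenever $\nu_j<k$. Its inverse has the same properties. Therefore
$$
\Phi=WG^{-1}\Lambda^{-1}
$$
satisfies (7). Its $i$th column is a combination of columns of $W$ from blocks with $k\ge\nu_i$, so it also satisfies (13). Since $\Phi_u\Phi_y^{-1}=W_uW_y^{-1}$, Lemma 1(ii) and part (i) complete the proof. $\square$

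Theorems 1 and 2 solve Problem 1 by the following procedure.

**Algorithm 1: Data-Driven Test and Design of a Regulator**

1. Compute $\mathcal N_k$ and $\mathcal V_k$ for $k\le n$ as in Remark 2. Obtain $\nu_i$, $n_0$, $\ell$ and $\hat R$.
2. If (14) holds, return a regulator for a minimal realization of the transfer matrix of $\hat R$.
3. Otherwise, if $n_0=n$ and (16) holds, return a minimal realization of $W_uW_y^{-1}$.
4. In all other cases, report that no common regulator exists.

**Remark 3.** Two special cases explain (16). In discrete time with $d=0$ and all $\nu_i=1$, the output is a state. Let $Y_-$ and $Y_+$ collect the current and next outputs. Then (16) requires full row rank of $Y_-$, and of $Y_+-\lambda Y_-$ for $|\lambda|\ge1$. This is equivalent to the state-feedback criterion of [12].

If $m=p=1$ and (14) fails, then $\mathcal V_n$ contains a nonzero row $[b\ \ a]$, and (13) forces $K=-a/b$. Thus a scalar record that does not identify the plant can only certify a controller whose equation $\bar w$ already satisfies.

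**Remark 4.** If the true plant is controllable, Theorems 1 and 2 remain valid when only controllable plants have to be regulated. Indeed, $\bar R$ is then left prime. The proof of Lemma 4(i), applied on all of $\mathbb C$, shows that its perturbations are controllable for all but finitely many $\theta$. The same holds in the proof of Theorem 1 if $\alpha^{n-n_0}$ is replaced by a stable polynomial whose roots avoid the points where $\operatorname{col}(\bar R,r)$ loses rank.

## V. The Shortest Experiment for Output Regulation

This section concerns discrete time. A *design* is a measurable rule that chooses $u(t)$ from $y(0),\dots,y(t)$ and a random seed. It *succeeds at length $T$* on a class of plants if the record is informative with probability one, for each plant in the class, each initial state and each exogenous signal.

For $L\ge1$, let $\mathcal P_L$ be the class of controllable admissible plants of order exactly $n$ and lag at most $L$. Put
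$$
T_L=n+2L+d+(p_e-1)\min\{d,L\}. \tag{17}
$$
We first show that, when the observability indices are equal, a shorter record leaves no freedom in the regulator.

**Lemma 7.** Let $n=pL$, let the true plant belong to $\mathcal P_L$, and let the record be informative with $T<T_L$. Then $T>L+d$, and the transfer matrix of a common regulator is determined by $w(0),\dots,w(T-2)$.

*Proof:* The true model $R$ has all row degrees equal to $L$, and Lemma 6 gives $\mathcal V_L\Phi=0$. If $T\le L+d$, then $\mathcal V_L$ contains all constant rows, which is impossible.

Let $V=[V_u\ \ V_y]$ be a minimal basis of $\langle\mathcal V_L\rangle$. Suppose it has $j$ rows, whose degrees sum to $c$. From $V_uK+V_y=0$ we see that $V_u$ has rank $j$, so $j\le m$. By (F2), the row degrees of $V$ are less than $L$ and $\dim\mathcal V_L\le jL-c$. With $m'=m-j$, this gives
$$
\rho_L\ge n+m'L+c. \tag{18}
$$

We claim that $c\ge(p_e-m')d$ if $m'<p_e$. Delete the $e$-columns of $V$ and the $e$-rows of $\Phi$, obtaining $V^\circ$ and $\Phi^\circ$. Fix a root $\lambda$ of $\mu$, and work with rational functions that have no pole at $\lambda$.

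By (7), the deleted rows of $\Phi$ are divisible by $\mu$. Hence $V^\circ\Phi^\circ$ is divisible by $\mu$, and $R\Phi=I$ shows that $\Phi^\circ(\lambda)$ has rank $p$. Add $m-p_e$ constant columns to $\Phi^\circ$ to obtain a square matrix $U$ that is invertible at $\lambda$. Every $j\times j$ minor of $V^\circ U$ contains at least $j-(m-p_e)=p_e-m'$ columns divisible by $\mu$. By the Cauchy–Binet formula, every $j\times j$ minor of $V^\circ$ is divisible by $\mu^{p_e-m'}$ at $\lambda$.

This holds at every root of $\mu$. Some minor of $V_u$ is a nonzero polynomial of degree at most $c$, so the claim follows.

If $m'\ge1$, then (18) and the claim give
$$
\rho_L\ge n+L+(p_e-1)\min\{d,L\}=T_L-d-L.
$$
But (10) has only $T-d-L$ columns. Thus $m'=0$ and $K=-V_u^{-1}V_y$. Finally, (10) involves only $w(0),\dots,w(T-2)$. $\square$

**Theorem 3.** In discrete time, under Assumption 2, the following hold.

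(i) For every $L\ge1$, some design succeeds at length $T_L$ on $\mathcal P_L$.

(ii) If $n=pL$, no design succeeds on $\mathcal P_L$ at a smaller length.

(iii) Let the true plant be controllable and admissible, with order $\bar n$ and lag $\bar L$. Every record that determines its transfer matrix has
$$
T\ge\bar n+(m+1)(\bar L+n-\bar n)+d. \tag{19}
$$
If $\bar n<n$, every informative record satisfies (19).

*Proof:* Part (i). We close most of the input channels by random feedback and probe the others.

*Step 1: The design.* Put $m'=1$ if $d<L$, and $m'=p_e$ otherwise. Draw independent standard Gaussian rows $a_1,\dots,a_{m-m'}\in\mathbb R^{1\times q}$. With $H_j$ the $j$th row of $H$, let $V$ have the rows
$$
V_j=\begin{cases}\mu(s)a_j+[0\ \ H_j],& j\le p_e-m',\\ a_j,& j>p_e-m'.\end{cases}
$$
We call these the dynamic and the constant rows, respectively. There are $m-p_e$ constant rows.

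Almost surely, columns $m'+1,\dots,m$ of the $a_j$ form a nonsingular matrix. Then $V(\sigma)w=0$ is a proper feedback law of order $(p_e-m')d$. It generates the last $m-m'$ inputs from $y$ and the vector $\delta$ of the first $m'$ inputs. Run it from zero initial state, with independent standard Gaussian samples $\delta(t)$.

Fix a plant $R\in\mathcal P_L$. The matrix $M=\operatorname{col}(R,V)$ is row reduced.

*Step 2: $M$ is almost surely left prime.* At a root of $\mu$, Assumption 3 shows that $R$, $[0\ \ H]$ and the constant rows almost surely form a nonsingular $q\times q$ matrix. The rows of $M$ at that point are among its rows.

At any other $\lambda$, the matrix $V(\lambda)$ ranges over all complex matrices of its size as the $a_j$ range over complex rows. The space $\ker R(\lambda)$ has dimension $m$. If $V$ has any rows, its restriction to this space therefore loses row rank on a set of codimension $m'+1\ge2$. Letting $\lambda$ vary adds at most one dimension. The exceptional $a_j$ thus lie in a proper algebraic set, which has probability zero.

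*Step 3: Some regulating $\Phi$ satisfies $V\Phi=0$.* Divide the dynamic rows of $V\Gamma$ by $\mu$, and call the result $\tilde V$. These rows become $a_j\Gamma+\alpha^{-d}[0\ \ H_j]$. Hence $\operatorname{col}(\Lambda^{-1}R\Gamma,\tilde V)$ has entries in $\mathcal S$.

This matrix has full row rank at infinity by Step 1, and on $\mathbb C_u$ away from the roots of $\mu$ by Step 2. At a root, the plant rows and constant rows form a basis of the rows with zero $e$-component. The dynamic rows have independent $e$-components, so the rank is again full. Let $Z$ be the first $p$ columns of a right inverse given by (F3). Then $\Phi=\Gamma Z\Lambda^{-1}$ is regulating and $V\Phi=0$.

*Step 4: The record spans all windows of the interconnection.* The interconnection has input $\delta$ and a state $\xi$ of dimension $n+(p_e-m')d$, observable from $w$. It is controllable because $M$ is left prime. The signals $\bar\xi=\mu(\sigma)\xi$, $\bar\delta=\mu(\sigma)\delta$ and $\bar w$ obey its equations with $f=0$. Thus
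$$
\eta(t)=\operatorname{col}\big(\bar\xi(t),\bar\delta(t),\dots,\bar\delta(t+L-1)\big)
$$
is the state of a controllable system of dimension $h=T_L-d-L$. It determines the window $\bar w(t),\dots,\bar w(t+L-1)$ linearly.

Once $\delta(0),\dots,\delta(d-1)$ are fixed, $\bar\xi(0)$ is fixed and $\bar\delta$ can be assigned freely. Choose $\eta(0)\ne0$. As in [24], the inputs can then be chosen to make $\eta(0),\dots,\eta(h-1)$ independent. Indeed, if no input enlarges the current span, that span is invariant and contains the input directions, so it is the whole space.

The determinant of these $h$ vectors is therefore a nonzero polynomial in the samples of $\delta$. It is nonzero almost surely.

*Step 5: Informativity.* By Step 4, any $r\in\mathcal V_{k_i}\subset\mathcal V_L$ annihilates all solutions of $M(\sigma)w=0$, including the exponential ones. Hence $r\in\langle M\rangle$. By (F2), $r$ is a polynomial combination of rows of $V$ and rows $R_j$ with $k_j<k_i$. Step 3 now gives $r\Phi_i=0$. By Lemmas 1(ii) and 5, $n_0=n$ and the record is informative.

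Part (ii). Write the models with all row degrees $L$ as
$$
R=[0\ \ I]s^L-\Theta\operatorname{col}(I_q,sI_q,\dots,s^{L-1}I_q).
$$
Almost every $\Theta$ gives a plant in $\mathcal P_L$. The initial state and the exogenous signal enter the output through a free response, whose first $L+d$ samples are arbitrary and determine the rest.

Suppose a design succeeds at a length $T<T_L$. By Fubini's theorem, we can fix a seed for which the record is informative for almost all $\Theta$ and free responses. Each $y(t)$ is its free response plus a function of $\Theta$ and earlier outputs. Replacing the free-response parameters by $y(0),\dots,y(L+d-1)$ therefore preserves null sets.

Give these samples and the entries of $\Theta$ independent standard Gaussian distributions, as in the Bayesian embedding of [25]. Each later output is a linear measurement
$$
\bar y(t+L)=\Theta\operatorname{col}\big(\bar w(t),\dots,\bar w(t+L-1)\big),
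$$
whose regressor is determined by earlier data. Given a record of length at least $L+d$, the conditional law of $\Theta$ is consequently a nondegenerate Gaussian on the affine set of consistent $\Theta$.

By Lemma 7, $T>L+d$, and the true plant is almost surely regulated by a controller determined by the first $T-1$ samples. For almost every such shorter record, this controller therefore regulates almost every model in the corresponding affine set.

Take a basis of $\mathcal V_L$ for the shorter record. By Fubini's theorem, there is a regulated model $R$ in the affine set such that $R+\theta\epsilon_ir$ is stabilized for almost all $\theta$, for each $i$ and each basis row $r$. Lemma 4(ii) gives (13). By Lemma 5, the shorter record is informative.

Thus almost sure informativity at length $T<T_L$ implies the same at length $T-1$. Repeating the argument reaches length $L+d$, which contradicts Lemma 7.

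Part (iii). In both cases the record is informative and (14) holds, by Theorem 1. Lemma 6 gives $n_0=\bar n$ and $\ell=\bar L+n-\bar n$. The matrix (10) with $k=\ell$ must have at least $m\ell+\bar n$ columns, which is (19). $\square$

**Corollary 1.** For the stabilization ($\mu=1$) of controllable and observable discrete-time plants of order exactly $n$, the least length at which a design succeeds is $3n$, for all $m$ and $p$.

*Proof:* Sufficiency is Theorem 3(i) with $L=n$. For necessity, restrict the design to plants whose last $p-1$ outputs vanish, and apply Theorem 3(ii) with one output. $\square$

## VI. The LQR Problem for the Augmented System

We return to continuous time. Let $\dot z=G_1z+G_2e$ be a minimal $p_e$-copy internal model of the exosystem. Fix $Q_y,Q_z,Q_u>0$, and consider the cost
$$
\int_0^\infty\big(y^{\mathsf T}Q_yy+z^{\mathsf T}Q_zz+u^{\mathsf T}Q_uu\big)\,dt
$$
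with $f=0$. For an admissible plant, the augmented system with state $(x,z)$ is stabilizable [26, Lemma 1.26] and observable from $(y,z)$. Let $\chi^*$ be the characteristic polynomial of its optimal state-feedback loop.

We call a regulator *LQR-optimal* if every root of $\chi^*$ is a closed-loop eigenvalue. This is a weak requirement. It holds for the optimal state feedback implemented through any Luenberger observer, or through the model-free observer in [8, Theorem 4]. In both cases, the controllable optimal modes appear in the response to a signal added to $u$, and the other modes cannot be moved.

**Theorem 4.** In continuous time, under Assumptions 1–3, one controller is an LQR-optimal regulator for all admissible consistent plants if and only if (14) holds.

*Proof:* For $\mu(j\omega)\ne0$, put
$$
G_z=(j\omega I-G_1)^{-1}G_2H,\qquad \Omega=Q_y+G_z^*Q_zG_z,\qquad \Xi=\operatorname{blockdiag}(Q_u^{-1},\Omega^{-1}).
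$$
These matrices do not depend on the plant. With $P=D^{-1}N$, the return difference identity [27] gives
$$
|\chi^*(j\omega)|^2=|\mu(j\omega)|^{2p_e}\,|\det(j\omega I-A)|^2\det\big(I+Q_u^{-1}P^*\Omega P\big).
$$
Using $\det(I+XY)=\det(I+YX)$ and (F1), we obtain
$$
|\chi^*(j\omega)|^2=\frac{|\mu(j\omega)|^{2p_e}\det\Omega}{|\det D_h|^2}\,\det\big(R(j\omega)\,\Xi\,R(j\omega)^*\big). \tag{20}
$$
By continuity, (20) also holds at poles of the plant.

Suppose a common LQR-optimal regulator exists but (14) fails. By Theorem 1 and its proof, $n_0=n$ and there is a row $r\in\mathcal V_{\nu_p}\setminus\langle\bar R\rangle$. By Lemma 4, the models $\bar R+\theta\epsilon_pr$ are admissible for all but finitely many $\theta$, and they have the same closed-loop polynomial. Their polynomials $\chi^*$ are monic of fixed degree, with roots in a fixed finite set. Hence the left-hand side of (20) is bounded in $\theta$.

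Choose $\omega$ such that $\mu(j\omega)\ne0$ and $\operatorname{col}(\bar R,r)(j\omega)$ has full row rank. The last determinant in (20) is quadratic in $\theta$. Its leading coefficient is the Gram determinant of $\bar R_1,\dots,\bar R_{p-1},r$ in the inner product $\Xi$, which is positive. The right-hand side is therefore unbounded, a contradiction.

Conversely, assume (14). Let $R_c$ be a left prime model of the common transfer matrix, and take an observer-based optimal regulator for it. By Lemma 1(iv), this controller regulates every admissible consistent model. Such a model is $UR_c$, with $U$ polynomial and $\det U$ Hurwitz. By (6) and (20), passing from $R_c$ to $UR_c$ adds the roots of $\det U$ to both $\chi$ and $\chi^*$. The regulator thus remains LQR-optimal. $\square$

**Remark 5.** By Remark 2, (14) is a rank condition on a Gramian of filter states. Theorem 4 shows that no method can guarantee an LQR-optimal regulator under a weaker condition, given only the record and Assumptions 1–3. A VI method may avoid computing the transfer matrix, but its data must determine it.

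## VII. Numerical Examples

### A. A Stabilizable Plant

The example of [8] has $n=3$, $\mu=s^2+1$ and
$$
R=\big[-(s+1)(2s+1)\quad s^2(s+1)\big].
$$
Apply in open loop a sum of sinusoids with distinct positive frequencies different from $1$. Suppose the modes $t$ and $e^{-t}$ are present in the output.

If $[b\ \ a]\in\mathcal V_3$, then $s^2(s+1)$ divides $a$, so $a=0$. Hence $n_0=3$, and $b$ vanishes at the input frequencies.

With two sinusoids, $\mathcal V_3=\{0\}$ and $\rho_3=6$. Thus (14) holds, and an LQR-optimal regulator can be obtained. With one sinusoid of frequency $\omega$, $\mathcal V_3$ is spanned by $[s^2+\omega^2\ \ 0]$. Then $Z_3=\operatorname{col}(0,1)$ and $\Pi_3(\pm j)=0$, so no common regulator exists.

### B. Regulation of Two Outputs without Identification

Let $n=3$, $m=p=p_e=2$ and $\mu=s$. Up to constant disturbances, the plant is
$$
\dot y_1=y_1+u_1,\qquad \ddot y_2=y_1+u_2.
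$$
Apply $u_1(t)=t$ and a unit step in $u_2$ at time $T/2$. Then $\bar u_1=1$ and $\bar y_1=ce^t-1$. Suppose $c\ne0$.

The signals $\bar y_2,\sigma\bar y_2,\bar u_2,\sigma\bar u_2$ have singularities of different orders at $T/2$. None of them can therefore enter a row of $\mathcal V_2$. It follows that $\mathcal V_1=\{0\}$ and
$$
\mathcal V_2=\operatorname{span}\big\{[-1\ \ 0\ \ s-1\ \ 0],\ [s\ \ 0\ \ 0\ \ 0]\big\}.
$$
Thus $(\nu_1,\nu_2)=(1,2)$, $n_0=3$ and $\rho_2=6<7$. The transfer matrix is not determined: any term $\theta\dot u_1$ can be added to the second equation. Nevertheless,
$$
K(s)=-\operatorname{diag}\left(\frac{3s+1}{s},\ \frac{6s^2+4s+1}{s(s+4)}\right)
$$
satisfies (13), since the $u_1$- and $y_1$-entries of $\Phi_2$ vanish. It regulates every consistent plant, with closed-loop polynomial $(s+1)^6$. If the order bound is raised to $4$, Theorem 1 shows that the same record is no longer informative.

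### C. Comparison of Experiment Lengths

Table I applies Theorem 3 to a controllable discrete-time plant of order $5$, with $m=5$, $p=1$ and $d=4$.

**Table I. Numbers of samples**

| Order bound | Task | Samples |
|---|---|---|
| $5$ | Regulation, shortest successful design | $19$ |
| $5$ | Identification | at least $39$ |
| $6$ | Regulation | at least $45$ |

## VIII. Conclusions

Under Assumptions 1–4, we have characterized the noise-free input–output records from which a linear time-invariant regulator can be designed. If the order bound exceeds the least order that explains the record, the record must determine the transfer matrix. If the two are equal, the condition is the Hautus-type test (16), and in discrete time the number of samples need not grow with the number of inputs. In continuous time, an LQR-optimal regulator requires identification in either case.

The results do not cover noisy records or discrete-time records generated by uncontrollable plants. For plants with unequal observability indices, (17) is proved sufficient, but its optimality is open in general.
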